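# Efficient and Truthful Pricing of Shiftable Demand in Single-Bus Electricity Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Shiftable loads can lower generation costs only if they disclose how far they can move. Werner, Wierman and Low designed a revenue-neutral market in which no load loses relative to the baseline by offering flexibility. Their design restricts the dispatch and treats loads as price takers. We work in their model: one bus, convex costs, no ramping limits, fixed baselines, truthful generators, and loads that are indifferent among their feasible schedules. We give a revenue-neutral mechanism that attains the least-cost dispatch and leaves every load and every generator at least as well off as at the baseline. Reporting true consumption bounds is a dominant strategy for each load, provided that a load gains nothing when it fails to follow its dispatch. Loads receive a load-specific price per unit of energy moved, and generators receive the spot price adjusted by a lump sum. The moved loads obtain at least a fraction $1/(1+2TH)$ of the savings, where $T$ is the number of intervals and $H$ is the Herfindahl index of the energy moved. With sufficiently many loads, this fraction is optimal up to a constant factor among efficient, truthful mechanisms that reward only moved loads and do so out of the savings.

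## 1 Introduction

Vehicle charging, cooling and computing can often be rescheduled to hours when energy is cheap. The limits on this rescheduling are known to the consumer, so the market operator has to ask for them. Under spot pricing a consumer may regret answering, because the resulting dispatch can raise its bill.

Werner, Wierman and Low [12] identified this problem and proposed a remedy. They cap the amount of demand that may be shifted, fix the direction of shifting in each interval, and introduce a flexibility price. Their main result [12, Theorem 4.3] has five conclusions: the market clears, the operator is revenue neutral, generators willingly follow the dispatch, no load falls below its baseline utility, and the moved loads as a group do at least as well as under spot pricing of the same dispatch, while the other loads do no better.

That theorem does not bound the savings lost to the caps. Nor does it compare a truthful bid with other bids. Its authors close by asking for a stable, interpretable flexibility price that serves both private and social objectives and draws flexibility into the market. We therefore study two questions. *Can the least-cost dispatch be reached when loads bid strategically? If so, how much of the savings can go to the loads that produce them?*

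**Contributions.** In the model of [12], we answer the first question positively and the second up to a constant factor.

First, we show that the form of settlement in [12] must change (Section 3). Paying generators only a spot price can force the operator to give up all savings, and the mechanism of [12] can be manipulated whatever flexibility price it uses. Moreover, an efficient, truthful mechanism with a continuous common price on signed deviations must sometimes give nothing to a load that creates all of the savings.

Second, we give a mechanism that is efficient and dominant-strategy truthful, against both understated and overstated flexibility (Theorem 4.2). It retains market clearing, revenue neutrality, dispatch following and load participation. It also guarantees each generator its baseline profit, and its payments to loads are Lipschitz in their bids. Each moved load receives nearly its pro rata share of the savings when it accounts for much less than a $1/T$ fraction of the energy moved. If the operator keeps the directional constraints of [12], the dispatch is optimal subject to them and the dependence on $T$ disappears.

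Third, we prove that an efficient, truthful mechanism funded from the savings cannot always pass all of them to the moved loads (Theorem 4.5). With sufficiently many loads, this upper bound matches our guarantee up to a constant factor. The group guarantee in the fifth conclusion of [12] is accordingly replaced by an approximate guarantee for each load. We recover its original form under a condition on concentration (Corollary 4.3).

Finally, Section 5 compares the settlements in a market that can be solved by hand.

**Related work.** Our results draw on three lines of research.

*Markets for shiftable demand.* Besides [12], Zhang and Zavala [13] remunerate load shifting through market-clearing prices. Bitar and Xu [2] obtain an efficient, incentive-compatible pricing of deadlines for a large consumer population. Settling a fixed baseline at its own price and deviations at the spot price is a standard idea; see Chao [5]. It reconciles efficiency with participation, but can reward withholding (Section 5). Brenner et al. [3] show that a price-anticipating load can raise system cost under locational marginal pricing. Our incentive guarantee holds for any number of loads of any size.

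*Private feasibility constraints.* Huang et al. [9] study truthful division of the value of a maximum flow. Pourpouneh and Rajabighamchi [11] study cost sharing with private time windows and fixed activation costs. In both papers, agents can understate their capabilities but cannot overstate them. We allow both, so a payment for offered but unused flexibility could be collected by a false bid. The requirement that idle agents receive nothing also appears in task allocation [10].

*Techniques.* Comparing optimal flows through conformal cycle decompositions is classical; see Granot and Veinott [7]. Dughmi and Ghosh [6] use such decompositions, with consistent tie-breaking, for truthful assignment without money. Basing a payment on the outcome without the agent is the idea behind Groves and redistribution mechanisms [8, 4]. Paying for movement in either direction is borrowed from mileage payments in frequency regulation. Our contribution is the price (3), its analysis, and the impossibility results.

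## 2 Market Model

We use the model of [12], written in terms of deviations from the baseline. There is one bus, and there are no ramping or commitment constraints.

### 2.1 Market participants

There are $N$ generators, $M$ loads and $T$ intervals. Generator $i$ produces $p_{i,t}\in[0,\bar p_{i,t}]$ at cost $c_i(p_i)=\sum_t c_{i,t}(p_{i,t})$. Each $c_{i,t}$ is convex, nondecreasing and zero at zero, with slopes at most $\Lambda$. Let $C_t(x)$ be the least cost of producing $x\in[0,\sum_i\bar p_{i,t}]$ in interval $t$. This function is convex, nondecreasing and $\Lambda$-Lipschitz.

A price $\pi\in\mathbb R^T$ *supports* a production plan if each $p_i$ maximizes $\pi^\top p_i-c_i(p_i)$ within the generator's limits. By Lagrange duality, every least-cost plan for a given demand has a supporting price.

Load $j$ has a baseline $d_j^0\ge0$. The total $D^0=\sum_jd_j^0$ is assumed to be feasible, with total energy $E=\mathbf 1^\top D^0>0$. Fix a least-cost plan $p^0$ for $D^0$ and a supporting price $\pi^0$. The baseline profits are
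$$\Pi_i^0=\pi^{0\top}p_i^0-c_i(p_i^0)\ge0,\qquad \Pi^0=\sum_i\Pi_i^0 .$$
As in [12], baselines and generator data are taken to be correct.

### 2.2 Market mechanisms

A *bid* of load $j$ is a box
$$b_j=\prod_t[\ell_{j,t},u_{j,t}],\qquad -d^0_{j,t}\le\ell_{j,t}\le0\le u_{j,t}.$$
For two bid profiles, $\|b-b'\|$ denotes the sum of the absolute differences of all endpoints.

Load $j$ consumes $d_j^0+\Delta_j$. Write $X=\sum_j\Delta_j$. The dispatch $\Delta$ is *feasible* if $\Delta_j\in b_j$ and $\mathbf 1^\top\Delta_j=0$ for all $j$, and $D^0+X$ can be generated. The attainable savings are
$$W(b)=\max_{\Delta\text{ feasible}}\ \sum_t\big[C_t(D_t^0)-C_t(D_t^0+X_t)\big]\ \ge 0. \tag{1}$$

A *mechanism* maps bids to a feasible dispatch, a production plan meeting the resulting demand, and payments. It is *efficient* if it always realizes the savings $W(b)$.

### 2.3 Utility model for loads

Load $j$ has a private true box $\theta_j$, of the same form as a bid. It is indifferent among the energy-preserving schedules in that box. If it follows its dispatch, its utility exceeds its baseline utility by the *gain*
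$$g_j(b)=\pi^{0\top}d_j^0-(\text{net payment of load }j).$$
Write $G=\sum_jg_j$.

A load dispatched outside $\theta_j$ cannot comply. The model of [12] permits large penalties for noncompliance. We need only that a noncomplying load gets no more than its baseline utility.

**Definition 2.1.** A mechanism is *truthful* if all gains are nonnegative and, for all $j$, $\theta_j$, $b_j$ and $b_{-j}$,
$$\Delta_j(b_j,b_{-j})\in\theta_j\quad\Longrightarrow\quad g_j(\theta_j,b_{-j})\ge g_j(b_j,b_{-j}). \tag{2}$$

In a truthful mechanism, bidding $\theta_j$ is a weakly dominant strategy, even for a load that anticipates its effect on every price.

In examples, $[S\to S']$ denotes the bid with range $[-1,0]$ on the intervals in $S$, range $[0,1]$ on those in $S'$, and $\{0\}$ elsewhere. The bid $x[S\to S']$ is this box scaled by $x$.

## 3 Incentives Under Existing Settlements

This section gives the reasons for changing how each side of the market is paid.

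### 3.1 Settlement of generators

Call a mechanism *single-price* if each generator receives exactly $\pi^\top p_i$ for a supporting price $\pi$. The mechanism of [12] is of this kind.

**Theorem 3.1.**

(a) *There is a market and a bid with $W>0$ at which every single-price mechanism with no deficit and nonnegative load gains saves nothing.*

(b) *There is a market in which the mechanism of [12] is not truthful, for any revenue-neutral choice of its flexibility price.*

*Proof.* Both markets have one load and one generator, with capacity $5$ in each interval.

(a) Take two intervals with costs $p^2/2$ and $4p$, baseline $(2,2)$, and bid $2[2\to1]$. Moving $x\in[0,2]$ saves $2x-x^2/2$, so $W=2$. At any supporting price, the generator's revenue is
$$(2+x)^2+4(2-x)=12+x^2 .$$
The load pays at most its baseline bill of $12$. Hence $x=0$.

(b) Take three intervals with costs $0$, $3p$ and $\max\{p,2p-3.5\}$, and baseline $(1,2,4)$. The true box is $[\{2,3\}\to1]$. The added constraints of [12] allow demand to rise to $5$ in interval 1 and to fall elsewhere, so they exclude no schedule in this box.

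The truthful bid leads to demand $(2,1,4)$ and prices $(0,3,2)$. The bid $[3\to1]$ leads to demand $(2,2,3)$ and prices $(0,3,1)$. By revenue neutrality the load pays the generator's revenue, which is $11$ in the first case and $9$ in the second. ∎

Part (b) is consistent with [12], where loads are price takers.

### 3.2 Settlement of loads

In [12], load $j$ pays $\pi^{0\top}(d_j^0+\Delta_j)-\kappa^\top\Delta_j$. Its gain is therefore $-q^\top\Delta_j$, where the vector $q=\pi^0-\kappa$ is common to all loads. Such a price cannot combine continuity, efficiency and truthfulness with a reward for useful flexibility.

**Theorem 3.2.** *There is a market with five intervals and three loads, and a profile $b^*$ at which only load 1 moves and $W=1$, with the following property. If an efficient, truthful mechanism has gains $g_j(b)=-q(b)^\top\Delta_j(b)$ with $q$ continuous at $b^*$, then $g_1(b^*)=0$.*

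*Proof.* See Appendix A. ∎

## 4 Incentivizing Truthful Flexibility

We respond to Theorem 3.1 with lump sums for generators, and to Theorem 3.2 by paying loads for the size of their deviations.

### 4.1 A market design based on mileage

**Definition 4.1.** The *mileage* of load $j$ is the energy it moves, $v_j=\frac12\|\Delta_j\|_1$. The load is *moved* if $v_j>0$. Let $V=\sum_jv_j$. When $V>0$, let $s_j=v_j/V$ and $H=\sum_js_j^2$.

The mechanism has two versions.

- The *unrestricted* version uses (1) as stated and sets $L=\min\{M,T\}$.
- The *directed* version sets $L=1$. Before seeing the loads' boxes, the operator fixes a set $\mathcal U$ of intervals and, optionally, demand caps that the baseline satisfies. It adds these caps to (1), together with the constraints $\Delta_{j,t}\ge0$ for $t\in\mathcal U$ and $\Delta_{j,t}\le0$ for $t\notin\mathcal U$. In this version, $W$ denotes the constrained optimum.

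Constraints (9a)–(9c) of [12] are an instance of the directed version. Both versions proceed as follows.

1. Each load submits a box.
2. Among the optimal solutions of (1), the operator selects the one minimizing $\sum_{j,t}\Delta_{j,t}^2$. It is unique because the optimal set is compact and convex. The operator computes a least-cost production plan $p^*$ for it and a supporting price $\pi^*$.
3. For each $j$, the operator repeats Step 2 with $b_j$ replaced by $\{0\}$. Let $V_{-j}$ be the resulting total mileage.
4. Load $j$ pays $\pi^{0\top}d_j^0-g_j$. An unmoved load has $g_j=0$. A moved load has
$$g_j=\kappa_jv_j,\qquad \kappa_j=\frac{W}{V_{-j}+Lv_j}. \tag{3}$$
5. Generator $i$, producing $p_i$, receives $\pi^{*\top}p_i+\tau_i$. The lump sum $\tau_i$, which may be negative, is fixed at clearing:
$$\tau_i=\Pi_i^0+\frac{W-G}{N}-\big[\pi^{*\top}p_i^*-c_i(p_i^*)\big]. \tag{4}$$

The natural price would be the average saving $W/V$. It fails because a wider bid can set many other loads in motion, raising $V$ while barely changing $W$. The denominator in (3) is an upper estimate of $V$ that load $j$ can influence only through its own mileage. The key fact is that widening a box never reduces the bidder's mileage (Lemma B.1), although it may change the intervals in which the bidder moves.

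### 4.2 Analyzing the incentives

**Theorem 4.2.** *In the model of Section 2, both versions of the mechanism have the following properties at every bid profile.*

(i) *The market clears at the least generation cost allowed by the bids, subject in the directed version to the operator's added constraints.*

(ii) *The operator is revenue neutral.*

(iii) *Producing $p_i^*$ maximizes the profit of generator $i$, and that profit is at least $\Pi_i^0\ge0$.*

(iv) *Every unmoved load has gain zero, and every moved load has a positive gain.*

(v) *If $W>0$, then every moved load satisfies*
$$\frac{s_jW}{1+2Ls_j}\le g_j\le s_jW,$$
*and the total gain satisfies*
$$\frac{W}{1+2LH}\le G\le W .$$

(vi) *The mechanism is truthful. Moreover, a misreport that lowers $W$ leaves the misreporting load strictly worse off.*

(vii) *Prices satisfy $\kappa_j\le\Lambda$, and $|g_j(b)-g_j(b')|\le4\Lambda\|b-b'\|$ for all $j$, $b$ and $b'$.*

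*Proof.* See Appendix C. ∎

The unrestricted version obtains all attainable savings, whereas the mechanism of [12] may obtain none by Theorem 3.1(a). In the directed version, $n$ equally moved loads receive at least $n/(n+2)$ of the savings, whatever the length of the horizon.

In [12], loads also benefit from a fall in generator profits, which (iii) rules out. An operator that requires only nonnegative profits can restore this transfer without losing truthfulness.

**Corollary 4.3.** *Fix $\rho\in[0,1]$ in advance. In (3) and (4), replace $W$ by $W+\rho\Pi^0$ and the term $\Pi_i^0$ by $(1-\rho)\Pi_i^0$. Then (i), (ii), (iv) and (vi) hold, and (iii) holds with the profit bound $(1-\rho)\Pi_i^0$.*

*Let $\gamma_j\ge0$ be the load gains under any benchmark settlement. If $W>0$ and*
$$(1+2LH)\sum_j\gamma_j\le W+\rho\Pi^0,$$
*then no unmoved load gains more than under the benchmark, and the moved loads together gain at least as much as under the benchmark.*

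*Proof.* See Appendix C. ∎

The interim spot settlement of [12] gives every load a nonnegative gain [12, Lemma B.1]. With that benchmark, the last assertion is conclusion (v) of their theorem.

### 4.3 Choosing the price of flexibility

The prices (3) differ across loads, although each is within a factor $1+2Ls_j$ of $W/V$. Two simpler rules are also available.

**Proposition 4.4.** *Properties (i)–(iv) and (vi) remain true if (3) is replaced by either of the following rules.*

(a) *Uniform price: $g_j=\kappa v_j$ with $\kappa=W/E$. This price is $(\Lambda/E)$-Lipschitz in the bids, and $G=WV/E$.*

(b) *Flat reward: $g_j=W/M$ for every moved load. Then $G\ge W/M$.*

*Proof.* See Appendix C. ∎

Rule (a) is uniform, stable and in closed form, and it supports efficient, truthful bidding. It thus answers the closing question of [12], once mileage payments and generator lump sums are allowed. Its drawback is that loads may receive only a small part of the savings. The next theorem limits what any rule can give them.

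**Theorem 4.5.** *Let $m\ge2$ and $n\ge1$ be integers, and let $T\ge m+3$, $M\ge m+n-1$ and $\varepsilon>0$. There is a market in which the following holds for every efficient, truthful mechanism that always has $G\le W$ and gives unmoved loads zero gain.*

(a) *At some profile with $W>0$ and $H=1/n$, we have $G/W\le(n+2\varepsilon)/m$.*

(b) *If also $g_j=\kappa(b)v_j$ for a common price $\kappa(b)$, then at some profile with $W>0$ and $H=1/n$, we have $G/W\le(1+\varepsilon)/m$.*

*Proof.* See Appendix D. ∎

Baseline profits are zero in this market. The hypothesis $G\le W$ therefore follows there from nonnegative generator profits and the absence of a deficit.

The theorem has three consequences.

- For $T\ge5$ and $M\ge T+n-4$, no such mechanism guarantees more than $\min\{1,n/(T-3)\}$ of the savings at $H=1/n$. Ours guarantees $n/(n+2T)$, which is within a factor $3(T-1)/(T-3)$ of that bound.
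- In the same range, a uniform mileage price cannot guarantee more than $1/(T-3)$, however large $n$ is. The guarantee of (3) tends to one as $n$ grows.
- For $2\le M\le T-3$, the best fraction that can be guaranteed over all markets and profiles is exactly $1/M$. This follows from (a) with $n=1$ and $m=M$, together with the flat reward.

## 5 Case Study

Take the market of Theorem 3.1(a) and divide its load into $n\ge2$ identical loads. The efficient dispatch has $W=V=2$ and $v_j=2/n$. Removing one load's flexibility gives $V_{-j}=2-2/n$. Hence $\kappa_j=n/(n+1)$ in the unrestricted version. In the directed version, with $\mathcal U=\{1\}$ and no caps, $\kappa_j=1$.

The outcomes under truthful bids are as follows.

| Settlement | Generation cost | Load payments | Generator profit |
|---|---|---|---|
| Baseline | 10 | 12 | 2 |
| Spot price | 8 | 16 | 8 |
| Mechanism of [12] | 10 | 12 | 2 |
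| Baseline at $\pi^0$, deviations at spot | 8 | 12 | 4 |
| Theorem 4.2, unrestricted | 8 | $10+\frac2{n+1}$ | $2+\frac2{n+1}$ |
| Theorem 4.2, directed | 8 | 10 | 2 |

In the fourth row, the spot prices equalize at $(4,4)$, so shifting earns nothing. A load that withholds $\eta\in(0,2/n)$ reopens a price gap of $\eta$ and earns $\eta(2/n-\eta)$. In the last two rows, the same deviation is strictly unprofitable by Theorem 4.2(vi).

## 6 Conclusion

In the single-bus model of shiftable demand, loads can be protected without restricting the dispatch. A mileage payment makes truthful bidding dominant, preserves generator profits, and passes nearly all savings to the moved loads when $TH$ is small.

Several questions remain. We have not determined the best constant in the share guarantee, or the best rate at which the share can approach one as $H\to0$. Our incentive results concern unilateral reports of consumption bounds. They do not cover false baselines, collusion, private costs of shifting, or strategic generators. Finally, the proofs use a network-flow structure that ramping limits and meshed transmission networks need not preserve.

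## References

[1] D. P. Bertsekas. *Network Optimization: Continuous and Discrete Models.* Athena Scientific, 1998.

[2] E. Bitar and Y. Xu. Deadline differentiated pricing of deferrable electric loads. arXiv:1407.1601, 2014.

[3] A. Brenner, D. Deka, L. Roald and S. Amin. Strategic spatial load shifting and market efficiency. arXiv:2604.10998, 2026.

[4] R. Cavallo. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. *AAMAS*, 2006.

[5] H. Chao. Price-responsive demand management for a smart grid world. *The Electricity Journal* 23(1), 2010.

[6] S. Dughmi and A. Ghosh. Truthful assignment without money. *ACM EC*, 2010. arXiv:1001.0436.

[7] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10(3), 1985.

[8] T. Groves. Incentives in teams. *Econometrica* 41(4), 1973.

[9] S. Huang, W. Mei, X. Yang and Z. Cao. Mechanism design in max-flows. arXiv:2502.08248, 2025.

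[10] R. Porter, A. Ronen, Y. Shoham and M. Tennenholtz. Mechanism design with execution uncertainty. *UAI*, 2002.

[11] M. Pourpouneh and F. Rajabighamchi. Cost sharing with hidden time flexibility. arXiv:2609.27623, 2026.

[12] L. Werner, A. Wierman and S. H. Low. Pricing flexibility of shiftable demand in electricity markets. *ACM e-Energy*, 2021.

[13] W. Zhang and V. M. Zavala. Remunerating space-time, load-shifting flexibility from data centers in electricity markets. arXiv:2105.11416, 2021.

## A Proof of Theorem 3.2

Every load has baseline $1$ in every interval. Intervals $1,2,3,4$ have unit costs $4,3,2,1$ and capacity $6$. Interval $5$ has zero cost and capacity $3$, so its total demand cannot rise.

At $b^*$, load 1 bids $[2\to3]$ and the others bid $\{0\}$. We perturb the bids of loads 2 and 3, using $0<\varepsilon<1$. Since costs are linear, the dispatch of load 1 is unaffected. Write $q^*=q(b^*)$.

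First let load 2 bid $\varepsilon[1\to5]$, and let load 3 have true box $\varepsilon[\{2,5\}\to4]$. Suppose that load 2 moves $x$, and that load 3 moves $y_2$ and $y_5$ out of intervals 2 and 5. Feasibility requires $x\le y_5$ and $y_2+y_5\le\varepsilon$. These moves save
$$4x+2y_2-y_5\le2y_2+3y_5,$$
so the unique optimum has $x=y_5=\varepsilon$.

If load 3 instead bids $\varepsilon[2\to4]$, it moves $\varepsilon$ from 2 to 4, which its true box allows. Divide (2) by $\varepsilon$ and let $\varepsilon\to0$. Continuity gives
$$q_5^*-q_4^*\ge q_2^*-q_4^* .$$

Next let load 2 bid $\varepsilon[5\to4]$, and let load 3 have true box $\varepsilon[1\to\{3,5\}]$. Suppose that load 2 moves $x$, and that load 3 moves $y_3$ and $y_5$ into intervals 3 and 5. Now $y_5\le x$ and $y_3+y_5\le\varepsilon$. These moves save
$$2y_3+4y_5-x\le2y_3+3y_5,$$
so again $x=y_5=\varepsilon$. Comparison with the bid $\varepsilon[1\to3]$ gives, in the limit,
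$$q_1^*-q_5^*\ge q_1^*-q_3^* .$$

Thus $q_2^*\le q_5^*\le q_3^*$, and $g_1(b^*)=q_2^*-q_3^*\le0$. Gains are nonnegative, so equality holds. ∎

## B Lemmas for Theorem 4.2

In this appendix, dispatches are those selected in Step 2, in either version of the mechanism.

**Lemma B.1.** *Let $b$ and $b'$ differ only in the bid of load $j$, with $b_j\subseteq b'_j$. Mark quantities at $b'$ with a prime, and put $\omega=\frac12\|\Delta'_j-\Delta_j\|_1$. Then:*

(a) *$W'\ge W$ and $v'_j\ge v_j$;*

(b) *$|v'_k-v_k|\le\omega$ for all $k$, $\ |V'-V|\le L\omega$, and $W'-W\le\Lambda\omega$;*

(c) *$\omega\le\|b'-b\|$.*

*Proof.* In the directed version, first intersect each bid with the prescribed orthant. This preserves inclusion and does not increase distances.

*Flow representation.* Form a graph with a node for each load, a node for each interval, and a root. The arc from load $k$ to interval $t$ carries $\Delta_{k,t}$. The arc from $t$ to the root carries $X_t$. Flows may be negative.

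Feasible dispatches correspond exactly to circulations in which each arc's flow lies in a prescribed range. The ranges come from the bids on load arcs, and from the generation limits and any caps on root arcs. Step 2 minimizes
$$\Phi_1=\sum_tC_t(D_t^0+X_t),\qquad\text{and then}\qquad\Phi_2=\sum_{k,t}\Delta_{k,t}^2 .$$
Both objectives are sums of convex functions of single arc flows.

Let $f$ and $f'$ be the circulations selected at $b$ and $b'$, and let $h=f'-f$. The conformal decomposition theorem [1, Chapter 1] gives
$$h=\sum_rw_r\chi^r,\qquad w_r>0,$$
where each $\chi^r$ is the signed incidence vector of a simple cycle, and $\chi^r_eh_e>0$ whenever $\chi^r_e\ne0$. In particular,
$$|h_e|=\sum_rw_r|\chi_e^r|\quad\text{for every arc }e. \tag{5}$$

Let $O$ be the set of arcs $e=(j,t)$ such that either $f_e=u_{j,t}$ and $h_e>0$, or $f_e=\ell_{j,t}$ and $h_e<0$. Here the endpoints are those of the smaller bid $b_j$.

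*Claim: every cycle of the decomposition contains an arc of $O$.*

Suppose that the cycle $\chi$ does not. For small $\eta>0$, both $f+\eta\chi$ and $f'-\eta\chi$ lie coordinatewise between $f$ and $f'$, so both are feasible for $b'$. Since $\chi$ avoids $O$, the circulation $f+\eta\chi$ is also feasible for $b$ when $\eta$ is small enough. Convexity on each arc gives
$$\Phi_a(f+\eta\chi)+\Phi_a(f'-\eta\chi)\le\Phi_a(f)+\Phi_a(f'),\qquad a=1,2. \tag{6}$$

For $a=1$, optimality of $f$ and $f'$ forces $f+\eta\chi$ and $f'-\eta\chi$ to minimize cost at $b$ and $b'$, respectively. Every cycle contains a load arc, so their dispatches differ from those of $f$ and $f'$. Uniqueness in Step 2 then gives
$$\Phi_2(f+\eta\chi)>\Phi_2(f),\qquad\Phi_2(f'-\eta\chi)>\Phi_2(f').$$
This contradicts (6) for $a=2$ and proves the claim.

Every cycle therefore uses exactly two arcs at $j$, at least one of which lies in $O$. By (5),
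$$\sum_rw_r=\omega,\qquad\sum_{e\in O}|h_e|\ge\omega. \tag{7}$$

*Part (a).* The feasible set grows, so $W'\ge W$. Since $\ell_{j,t}\le0\le u_{j,t}$, the flow on an arc of $O$ moves away from zero, and $|f'_e|-|f_e|=|h_e|$ there. On the other arcs at $j$, we have $|f'_e|-|f_e|\ge-|h_e|$. Hence
$$2(v_j'-v_j)\ge\sum_{e\in O}|h_e|-\Big(2\omega-\sum_{e\in O}|h_e|\Big)\ge0 .$$

*Part (b).* A simple cycle uses at most two arcs at any node. By (5) and (7),
$$\tfrac12\|\Delta'_k-\Delta_k\|_1\le\omega,\qquad\tfrac12\|X'-X\|_1\le\omega .$$
The first inequality bounds $|v'_k-v_k|$. Each $C_t$ is nondecreasing and $\Lambda$-Lipschitz, and $X-X'$ has sum zero, so
$$W'-W\le\Lambda\sum_t(X_t-X'_t)^+=\tfrac\Lambda2\|X'-X\|_1\le\Lambda\omega .$$

The graph is bipartite with the intervals on one side. A simple cycle therefore visits at most $\min\{M,T\}$ loads, and
$$|V'-V|\le\tfrac12\sum_k\|\Delta'_k-\Delta_k\|_1\le\min\{M,T\}\,\omega .$$
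In the directed version, all deviations in an interval have the same sign. Thus $V=\frac12\|X\|_1$ and $V'=\frac12\|X'\|_1$, which gives $|V'-V|\le\omega$.

*Part (c).* On an arc of $O$, the quantity $|h_e|$ is at most the change in the corresponding endpoint of the bid. Apply (7). ∎

**Lemma B.2.** *For any two profiles at distance $\delta$,*
$$|W-W'|\le\Lambda\delta,\qquad|v_k-v'_k|\le\delta,\qquad|V-V'|\le L\delta .$$

*Proof.* Change one bid at a time, passing from $b_j$ to $b_j\cap b'_j$ and then to $b'_j$. Each step compares nested bids, and the distances of the steps sum to $\delta$. Apply Lemma B.1(b) and (c). ∎

**Lemma B.3.** *Suppose that $g_j=P(W)\,\sigma_j(v_j;b_{-j})$. Assume that $P$ is a fixed, nonnegative, strictly increasing function. Assume that $\sigma_j$ is nondecreasing in $v_j$, zero at $v_j=0$, and positive otherwise. Then Theorem 4.2(vi) holds.*

*Proof.* Gains are nonnegative. Fix $b_{-j}$ and suppress it from the notation.

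Suppose that $\Delta_j(b_j)\in\theta_j$. The box $b_j\cap\theta_j$ is a valid bid. Its feasible set is contained in that of $b_j$ and contains $\Delta(b_j)$. Step 2 therefore selects the same dispatch at $b_j\cap\theta_j$ as at $b_j$. Applying Lemma B.1(a) to $b_j\cap\theta_j\subseteq\theta_j$ gives
$$W(\theta_j)\ge W(b_j),\qquad v_j(\theta_j)\ge v_j(b_j).$$
This proves (2).

Now let $b_j$ be any bid with $W(b_j)<W(\theta_j)$. Then $v_j(\theta_j)>0$, since otherwise $\Delta(\theta_j)$ would be feasible for $b_j$. The truthful gain is thus positive, which is better than noncompliance. If the load can comply with $\Delta_j(b_j)$, then
$$g_j(\theta_j)>P(W(b_j))\,\sigma_j(v_j(\theta_j))\ge g_j(b_j).\qquad∎$$

## C Proof of Theorem 4.2 and Its Variants

**Proof of Theorem 4.2.**

(i) This holds by Step 2.

(ii) The loads pay
$$\pi^{0\top}D^0-G=\sum_ic_i(p_i^0)+\Pi^0-G .$$
By (4), the generators receive $\sum_ic_i(p_i^*)+\Pi^0+W-G$. The two amounts agree because $W=\sum_i[c_i(p_i^0)-c_i(p_i^*)]$.

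(iii) The lump sum does not depend on actual output, and $\pi^*$ supports $p^*$. Hence $p_i^*$ maximizes profit. The profit equals $\Pi_i^0+(W-G)/N$. The inequality $G\le W$ follows from (iv) and (v), whose proofs do not use (iii).

(iv) If $W=0$, the zero dispatch is optimal, so Step 2 selects it and $G=0$. Thus $v_j>0$ implies $W>0$, and (3) gives $g_j>0$. Unmoved loads have zero gain by definition.

(v) Put $A_j=V_{-j}+Lv_j$. Apply Lemma B.1(b) to the inclusion $\{0\}\subseteq b_j$. Here $\omega=v_j$, so $|V-V_{-j}|\le Lv_j$. Equivalently,
$$V\le A_j\le V+2Lv_j. \tag{8}$$
Substituting into $g_j=Wv_j/A_j$ proves the individual bounds. Summing the upper bounds gives $G\le W$. Jensen's inequality, for the convex function $x\mapsto1/(1+2Lx)$ and the weights $s_j$, gives
$$\frac GW\ge\sum_j\frac{s_j}{1+2Ls_j}\ge\frac1{1+2L\sum_js_j^2}.$$

(vi) The number $V_{-j}$ does not depend on $b_j$. Apply Lemma B.3 with $P(W)=W$, $\sigma_j(0)=0$, and $\sigma_j(v)=v/(V_{-j}+Lv)$ for $v>0$.

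(vii) We have $W\le\frac\Lambda2\|X\|_1\le\Lambda V$. By (8), $W\le\Lambda A_j$, so $\kappa_j\le\Lambda$.

Let $\delta=\|b-b'\|$, and drop the subscript $j$ from $g_j$, $v_j$ and $A_j$. Apply Lemma B.2 to $b$ and $b'$, and also to these profiles with the bid of load $j$ replaced by $\{0\}$. This gives $|A-A'|\le2L\delta$. If $A,A'>0$, then
$$g-g'=(W-W')\frac{v'}{A'}+\frac WA\Big[(v-v')+\frac{v'}{A'}(A'-A)\Big].$$
Since $v'/A'\le1/L$ and $W/A\le\Lambda$,
$$|g-g'|\le\frac{\Lambda\delta}{L}+\Lambda(\delta+2\delta)\le4\Lambda\delta .$$
If $A=0$, then $v=g=0$ and $g'\le\Lambda v'\le\Lambda\delta$. The case $A'=0$ is symmetric. ∎

**Proof of Corollary 4.3.** Put $P(W)=W+\rho\Pi^0$. The proofs of (i) and (iv) are unchanged. In (ii), the two terms involving $\rho$ cancel. Lemma B.3 gives (vi).

By (8), $G\le P(W)$, which proves the stated form of (iii). When $W>0$, the argument for (v) gives $G\ge P(W)/(1+2LH)$. Under the hypothesis of the corollary, this is at least $\sum_j\gamma_j$. The moved loads receive all of $G$, and each unmoved load receives $0\le\gamma_j$. ∎

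**Proof of Proposition 4.4.** Both rules satisfy the hypotheses of Lemma B.3. A load cannot remove more energy than its baseline contains, so $V\le E$. Both rules therefore have $G\le W$, and the proofs of (i)–(iv) apply. Lemma B.2 gives the Lipschitz bound in (a). For (b), at least one load moves whenever $W>0$. ∎

## D Proof of Theorem 4.5

We may assume that $T=m+3$ and $M=m+n-1$. Any further loads bid $\{0\}$, and no load offers flexibility in any further interval.

Label the intervals $a,z,0,1,\dots,m$. Every load has baseline $n$ in every interval. Intervals $0,a,z,m$ have respective unit costs
$$1+3\varepsilon,\qquad1+2\varepsilon,\qquad2\varepsilon,\qquad\varepsilon,$$
and capacity twice their baseline demand. Intervals $1,\dots,m-1$ have zero cost and capacity equal to their baseline demand, so demand in them cannot rise. Take $\pi^0$ to be the vector of unit costs. Baseline profits are then zero.

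**Part (a).** Consider $M$ roles. For $i=1,\dots,m$, *link* $i$ bids $[i-1\to i]$. The remaining $n-1$ roles bid $[a\to z]$. In every profile below, each of these remaining roles moves one unit and saves $1$.

Fix $i$. Let link $i$ submit one of the following four bids, while all other roles keep theirs:
$$\beta_1=[a\to z],\quad\beta_2=[a\to\{z,i\}],\quad\beta_3=[\{a,i-1\}\to i],\quad\beta_4=[i-1\to i].$$

Let $s\le1$ be its mileage, $r$ the amount it removes from interval $i-1$, and $y$ the amount it adds to interval $i$. Let $x_k$ be the amount moved by link $k\ne i$. The capacity constraints are
$$x_1\le\dots\le x_{i-1}\le r,\qquad y\le x_{i+1}\le\dots\le x_m .$$
Read $x_1$ as $r$ if $i=1$, and $x_m$ as $y$ if $i=m$. The links together save
$$(1+3\varepsilon)x_1+(1+2\varepsilon)(s-r)-2\varepsilon(s-y)-\varepsilon x_m\ \le\ s+\varepsilon(r+y).$$
Equality holds exactly when all earlier links move $r$ and all later links move $y$. The efficient dispatch is therefore unique for each of the four bids:

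| Bid | Unit move of link $i$ | Each earlier link moves | Each later link moves |
|---|---|---|---|
| $\beta_1$ | $a\to z$ | 0 | 0 |
| $\beta_2$ | $a\to i$ | 0 | 1 |
| $\beta_3$ | $i-1\to i$ | 1 | 1 |
| $\beta_4$ | $i-1\to i$ | 1 | 1 |

The move in each row lies in the box of the next row. By (2), the gain of link $i$ does not decrease down the table.

Let $Q^i$ be the profile in the first row. It has $W=n$ and $H=1/n$. Let $Q$ be the profile in the last row. It does not depend on $i$, and it has $W=n+2\varepsilon$. For every assignment of loads to roles, nonnegativity of gains and $G\le W$ give
$$\sum_{i=1}^mg_{\text{link }i}(Q^i)\le\sum_{i=1}^mg_{\text{link }i}(Q)\le n+2\varepsilon. \tag{9}$$

Now assign loads to roles uniformly at random. In $Q^i$, exactly $n$ roles bid $[a\to z]$, and only these roles are moved. Exchanging the loads in two of these roles leaves the bid profile unchanged. Hence
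$$\mathbb E\,g_{\text{link }i}(Q^i)=\frac1n\,\mathbb E\,G(Q^i)=\mathbb E\,\frac{G(Q^i)}{W(Q^i)} .$$
Taking expectations in (9) shows that $G(Q^i)/W(Q^i)\le(n+2\varepsilon)/m$ for some $i$ and some assignment.

**Part (b).** Let $n$ loads bid $[a\to z]$. Let the other $m-1$ loads bid $n[i-1\to i]$, for $i=2,\dots,m$. Only the first $n$ loads move, so $W=V=n$ and $H=1/n$. Let $\kappa_0$ be the price at this profile. Then $G/W=\kappa_0$.

Change the first $n$ bids to $[a\to\{z,1\}]$, one at a time. A unit sent from $a$ to interval 1 must be passed along to interval $m$, and it then saves $1+\varepsilon$. A unit sent from $a$ to $z$ saves $1$. Any additional flow into interval $m$ only adds cost. After $k$ changes, the unique efficient dispatch therefore has the $k$ changed loads each move one unit from $a$ to $1$, and each of the $m-1$ links move $k$ units.

At each change, the load concerned has mileage one both before and after, and its old move lies in its new box. By (2), the common price does not decrease. At the final profile, $V=nm$ and $W=n(1+\varepsilon)$. The condition $G\le W$ bounds the final price by $(1+\varepsilon)/m$. Hence $\kappa_0\le(1+\varepsilon)/m$. ∎
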